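# CHAIN RULES ON OVERDETERMINED SAMPLE SETS: LOWER BOUNDS, OPTIMALITY, AND EXCEPTIONAL DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The chain rule of Hare and Jarry-Bolduc for generalized simplex gradients contains a correction term $E$. We ask whether another way of approximating derivatives from the same data could remove this term. We consider $k+1$ distinct, affinely spanning points in $\mathbb R^d$ with $k>d\ge2$, inner functions from $\mathbb R^d$ to $\mathbb R^d$, and formulas that are defined on all such sets and exact on affine functions. For first-order accurate gradient formulas, we show that the best possible worst-case size of $E$ is of order $\Delta^2$, where $\Delta$ is the sampling radius. We then prove that a sharp bound on $E$ in terms of Euclidean residuals holds for the generalized simplex gradient and for no other formula. Finally, we consider pairs of maps with invertible Jacobians. A first-order accurate Jacobian formula with an exact chain rule on small, well-poised sets exists if and only if $d=2$, or $k=d+1$ and $d\in\{3,4,7,8\}$. The formulas are not assumed to be linear or continuous.

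**Key words.** simplex gradient, chain rule, gradient approximation, division algebras

**AMS subject classifications.** 65D25, 90C56, 55R25

## 1. Introduction.

Derivative-free optimization (DFO) studies algorithms that have access only to function values. Many of them replace the gradient by a simplex gradient, the slope of an affine function fitted to a sample set [2]. With more than $d+1$ points in $\mathbb R^d$, the fit is usually made by least squares. On well-poised sets of radius $\Delta$, the error is $\mathcal O(\Delta)$ [5, 14].

Calculus rules for these approximations were first studied by Regis [14]. In 2020, Hare and Jarry-Bolduc [8] proved a chain rule that differs from the classical one by an explicit term $E$. For $k+1$ sample points and an inner function with values in $\mathbb R^p$, they showed that $E=0$ if $k\le p$ and the image points are affinely independent. Raanes, Stordal, and Evensen [13] met the same discrepancy in ensemble smoothing. Later work extended the rules to centred simplex gradients [9] and gave error bounds for models assembled from submodels [4]. These papers provide identities and upper bounds. To our knowledge, it has not been asked whether $E$ is caused by least squares or is unavoidable.

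To see why this matters, suppose that one blackbox $g$ advances a state in $\mathbb R^d$ and a second blackbox $f$ assigns a cost to the result. The gradient of $f\circ g$ can be estimated directly or one stage at a time. If $E\ne0$, then the answer depends on where the simulation is divided into stages.

The goal of this paper is to determine how far this dependence can be reduced. For gradients, no accurate formula improves on the order attained by least squares (Theorem 8). Moreover, least squares alone attains the best constant in a natural residual bound (Theorem 9). For Jacobians of locally invertible maps, the dependence can be removed in the plane and for $d+2$ points in dimensions 3, 4, 7, and 8, but in no other case with $k>d\ge2$ (Theorem 11).

The closest impossibility results that we know come from other fields. Kato, Sakamoto, and So [11] rule out a local, translation-invariant product rule on a lattice. Dym, Lawrence, and Siegel [7] use topology to rule out continuous canonical orientations of point clouds. Our setting differs from theirs in that discontinuous formulas are allowed, degenerate configurations are excluded, and only nearby shapes need to be compared.

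This paper is organized as follows. Section 2 gives the definitions and reviews the simplex chain rule. Section 3 proves the lower bound for gradients, and section 4 characterizes the generalized simplex gradient. Section 5 treats Jacobians. Section 6 summarizes the results and lists open questions.

## 2. Formulas and their defects.

Throughout, $k>d\ge2$, and $\|\cdot\|$ is the Euclidean or spectral norm. Given an ordered set $\mathcal X=\langle x_0,\dots,x_k\rangle$ in $\mathbb R^d$, put $a_i=x_i-x_0$ and $\Delta=\max_i\|a_i\|$. Let $A\in\mathbb R^{k\times d}$ have rows $a_i^T$, so that $A=S(\mathcal X)^T$ in the notation of [8]. Let $\delta_g(\mathcal X)$ have rows $(g(x_i)-g(x_0))^T$. We write $A^\dagger$ for the Moore–Penrose pseudoinverse and $P_A=AA^\dagger$.

We call $\mathcal X$ *poised* if its points are distinct and $\operatorname{rank}A=d$. Equivalently, $A$ belongs to the open set

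$$\mathcal C=\{A:\operatorname{rank}A=d,\ A^Tw\neq0\text{ for all }w\in\mathcal W\},$$

where $\mathcal W\subset\mathbb R^k$ consists of the vectors $e_i$ and $e_i-e_j$, $i\ne j$. Let $\mathcal V$ be the set of $k\times d$ matrices with orthonormal columns.

**DEFINITION 1** (formulas). *A gradient formula is any map $G:\mathcal C\times\mathbb R^k\to\mathbb R^d$ with $G(A,Aa)=a$ for all $A,a$. A Jacobian formula is any map $K:\mathcal C\times\mathbb R^{k\times d}\to\mathbb R^{d\times d}$ with $K(A,AM)=M$ for all $A,M$.*

Here $G(A,\delta_f(\mathcal X))$ approximates $\nabla f(x_0)$, and $K(A,\delta_g(\mathcal X))$ approximates the transposed Jacobian $\mathbf Jg(x_0)^T$. The two identities express exactness on affine functions. Examples include weighted regression, $\ell_1$ regression, and interpolation on a best-conditioned subset. Applying $G$ column by column gives the Jacobian formula *induced* by $G$.

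Let $g:\mathbb R^d\to\mathbb R^d$, and suppose that $\mathcal X$ and $g(\mathcal X)$ are poised. Put $B=\delta_g(\mathcal X)$ and $\delta=\delta_f(g(\mathcal X))=\delta_{f\circ g}(\mathcal X)$. The *defect* in the chain rule is

$$E=K(A,B)\,G(B,\delta)-G(A,\delta)\qquad\text{for }f:\mathbb R^d\to\mathbb R,\tag{1}$$

$$E=K(A,B)\,K(B,\delta)-K(A,\delta)\qquad\text{for }f:\mathbb R^d\to\mathbb R^d.\tag{2}$$

**DEFINITION 2** (accuracy). *Let $\lambda\ge1$, and let $g$ map $\mathbb R^d$ to $\mathbb R$ or $\mathbb R^d$. The pair $(g,\mathcal X)$ is $\lambda$-admissible if*

1. *$\mathcal X$ is poised and $\Delta\|A^\dagger\|\le\lambda$;*
2. *$\mathbf Jg$ is Lipschitz with constant $L_{\nabla g}\le\lambda$, and $\|\mathbf Jg(x_0)\|\le\lambda$;*
3. *in the vector-valued case, $\mathbf Jg(x_0)$ is invertible and $\|\mathbf Jg(x_0)^{-1}\|\le\lambda$.*

*A Jacobian formula $K$ is accurate if for each $\lambda$ there are $\kappa,\bar\Delta>0$ such that*

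$$\|K(A,\delta_g(\mathcal X))-\mathbf Jg(x_0)^T\|\le\kappa L_{\nabla g}\Delta$$

*for all $\lambda$-admissible pairs with $g$ vector-valued and $\Delta\le\bar\Delta$.*

This is the form of the standard error bound [8, Proposition 3], with an arbitrary constant.

**DEFINITION 3** (worst-case defects). *Let $\varepsilon^\nabla_\lambda(t)$ and $\varepsilon^J_\lambda(t)$ be the suprema of $\|E\|$ in (1) and (2), respectively, over all $f,g,\mathcal X$ such that $\Delta\le t$ and both $(g,\mathcal X)$ and $(f,g(\mathcal X))$ are $\lambda$-admissible.*

### 2.1. Review of the simplex chain rule.

The generalized simplex gradient is $G(A,\delta)=A^\dagger\delta$, and it induces $K(A,B)=A^\dagger B$. For this pair, (1) is the term $E_{f\circ g}$ of [8, Theorem 15]:

$$E=-A^\dagger(I-P_B)\delta.\tag{3}$$

Define

$$\nu=\|P_A-P_B\|,\qquad \rho=\|(I-P_B)\delta\|.$$

These quantities measure nonlinearity on the samples. We have $\nu=0$ exactly when $g$ agrees with an affine map on $\mathcal X$, and $\rho=0$ exactly when $f$ agrees with an affine function on $g(\mathcal X)$. The following consequence of (3) is our benchmark.

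**PROPOSITION 4.** *The generalized simplex gradient satisfies*

$$\|AE\|\le\nu\rho.\tag{4}$$

*For each $A,B\in\mathcal C$, equality holds for some $\delta$ with $\rho=1$. The induced Jacobian formula is accurate, and $\varepsilon^\nabla_\lambda(t)$ and $\varepsilon^J_\lambda(t)$ are $\mathcal O(t^2)$ for every $\lambda$.*

*Proof.* We have $AE=-P_A(I-P_B)\delta$. Orthogonal projectors of equal rank satisfy $\|P_A(I-P_B)\|=\|P_A-P_B\|$. This gives (4) and its sharpness.

Let $(g,\mathcal X)$ be $\lambda$-admissible and $M=\mathbf Jg(x_0)^T$. By Taylor's theorem,

$$B=(A+H)M,\qquad \|h_i\|\le\tfrac12\lambda L_{\nabla g}\|a_i\|^2,\tag{5}$$

where $h_i^T$ are the rows of $H$. Hence $A^\dagger B-M=A^\dagger HM=\mathcal O(L_{\nabla g}\Delta)$. Since $(I-P_B)A=-(I-P_B)H$, we also have $\nu\le\|H\|\|A^\dagger\|=\mathcal O(\Delta)$. The radius of $g(\mathcal X)$ is $\mathcal O(\Delta)$, so Taylor's theorem for an admissible $f$ gives $\rho=\mathcal O(\Delta^2)$. Thus $\|E\|\le\|A^\dagger\|\nu\rho=\mathcal O(\Delta^2)$. For (2), apply this to each column. ∎

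One can make $E$ vanish by discarding $x_{d+1},\dots,x_k$ whenever the remaining points are affinely independent. However, this destroys the error bound.

*Example* 5. Let $\mathcal X=\langle0,\,te_1,\,t(se_2-e_1),\,te_2\rangle$ in $\mathbb R^2$, with $0<s\le1$, and let $f(y)=y_1^2$. Then $\Delta\|A^\dagger\|\le\sqrt2$ and $\nabla f(0)=0$. Interpolation on the first three points returns $(t,2t/s)^T$, which is unbounded as $s\to0$.

## 3. A lower bound for gradient formulas.

Our lower bounds come from moving a sample set through a family of shapes. The first lemma keeps the points distinct during this motion.

**LEMMA 6.** *Let $Z$ be a compact manifold of dimension less than $d$, possibly with boundary, and let $\Phi:Z\to\mathcal V$ be smooth. Then $\Omega\Phi(Z)\subset\mathcal C$ for some $\Omega\in\mathrm O(k)$.*

*Proof.* The manifold $\{(z,v):\Phi(z)^Tv=0\}$ has dimension $\dim Z+k-d<k$. Its projection to $\mathbb R^k$ is therefore a cone of measure zero. For almost every $\Omega$, none of the finitely many vectors $\Omega^Tw$, $w\in\mathcal W$, lies in this cone. ∎

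The second lemma realizes small motions by admissible functions. Write $K_t(A,B)=K(tA,tB)$ and $G_t(A,\delta)=G(tA,t\delta)$. These maps also satisfy the identities in Definition 1.

**LEMMA 7.** *For each compact $\mathcal D\subset\mathcal C$ there is $\lambda$ with the following property. Let $K$ be accurate and $G$ be any gradient formula. Then there is $C$ such that, for all small $t>0$ and all $A,B,B'\in\mathcal D$:*

(i) *if $\|A-B\|\le t$, then $\|K_t(A,B)-I\|\le C\|A-B\|$;*

(ii) *if $\|A-B\|\le t$ and $\|\delta\|\le t$, then*
$$\|K_t(A,B)G_t(B,\delta)-G_t(A,\delta)\|\le\varepsilon^\nabla_\lambda(\lambda t);$$

(iii) *if $\|B-AQ\|\le t$ and $\|B'-BQ'\|\le t$ for some $Q,Q'\in\mathrm O(d)$, then*
$$\|K_t(A,B)K_t(B,B')-K_t(A,B')\|\le\varepsilon^J_\lambda(\lambda t).$$

*Proof.* Choose $r>0$ so that, for every $A\in\mathcal D$, the points $0,a_1,\dots,a_k$ are more than $2r$ apart. Fix a smooth function $\psi$ supported in the ball of radius $r$ about $0$, with $\psi(0)=1$. Let $\lambda\ge1$ bound $L_{\nabla\psi}$, as well as $\|A\|$ and $\|A\|\|A^\dagger\|$ on $\mathcal D$.

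The set $\mathcal X=\langle0,ta_1,\dots,ta_k\rangle$ has radius at most $\lambda t$. For a matrix $H$ with rows $h_1^T,\dots,h_k^T$, define

$$q_{A,H}(x)=t\sum_{i=1}^k\psi(x/t-a_i)\,h_i.$$

This function vanishes near $0$ and equals $th_i$ at $ta_i$. The summands have disjoint supports, so its Jacobian has Lipschitz constant at most $\lambda\|H\|/t$.

If $H=B-AQ$ has norm at most $t$, put $g(x)=Q^Tx+q_{A,H}(x)$. Then $(g,\mathcal X)$ is $\lambda$-admissible and $\delta_g(\mathcal X)=tB$. Taking $Q=I$ gives (i) with $C=\kappa\lambda^2$. For (ii), take also $f=q_{B,\delta}$. For (iii), take $f(y)=Q'^Ty+q_{B,B'-BQ'}(y)$. ∎

With one spare point, a sample set can be moved to its mirror image while remaining poised. This is enough to force a defect.

**THEOREM 8** (lower bound). *Let $k>d\ge2$. There is $\lambda=\lambda(d,k)$ such that, for every gradient formula $G$ and every accurate Jacobian formula $K$,*

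$$\liminf_{t\downarrow0}\ \varepsilon^\nabla_\lambda(t)/t^2>0.$$

*Proof.* By Lemma 6, for some $\Omega\in\mathrm O(k)$ the path

$$\Phi(\theta)=\Omega\,[\,e_1\ \cdots\ e_{d-1}\ \ (\cos\theta)e_d+(\sin\theta)e_{d+1}\,],\qquad0\le\theta\le\pi,$$

lies in $\mathcal C$. Apply Lemma 7 to its image. For small $t$, put $N=\lceil\pi/t\rceil\le4/t$ and $A_j=\Phi(j\pi/N)$. Then $\|A_{j+1}-A_j\|\le t$ and $A_0=A_NR$, where $R=\operatorname{diag}(1,\dots,1,-1)$.

Let $K_{(j)}=K_t(A_j,A_{j+1})$, and let $\Gamma_j$ have columns $t^{-1}G_t(A_j,tA_0e_i)$, $i=1,\dots,d$. Exactness on affine functions gives $\Gamma_0=I$ and $\Gamma_N=R$. By Lemma 7,

$$\|K_{(j)}-I\|\le Ct,\qquad\|K_{(j)}\Gamma_{j+1}-\Gamma_j\|\le\sqrt d\,\varepsilon^\nabla_\lambda(\lambda t)/t.$$

Telescoping yields

$$\|K_{(0)}\cdots K_{(N-1)}R-I\|\le4\sqrt d\,e^{4C}\,\varepsilon^\nabla_\lambda(\lambda t)/t^2.$$

When $Ct<1$, each $K_{(j)}$ has positive determinant, so $K_{(0)}\cdots K_{(N-1)}R$ has negative determinant. The left side is therefore at least $1$. ∎

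In particular, the theorem applies to every $G$ whose induced Jacobian formula is accurate. The order in Proposition 4 is thus optimal.

## 4. Optimality of the generalized simplex gradient.

We now turn from the order to the constant. Inequality (4), even with its constant required only asymptotically, determines the formula.

**THEOREM 9** (characterization). *Let $k>d\ge2$, let $G$ be a gradient formula, and let $K$ be induced by $G$. Suppose that the defect (1) satisfies*

$$\|AE\|\le\omega(\nu)\,\rho\qquad\text{for all }A,B\in\mathcal C,\ \delta\in\mathbb R^k,\tag{6}$$

*where $\omega:[0,1]\to[0,\infty)$, $\omega(0)=0$, and $\limsup_{\nu\downarrow0}\omega(\nu)/\nu\le1$. Then $G(A,\delta)=A^\dagger\delta$ for all $A\in\mathcal C$ and $\delta\in\mathbb R^k$. In particular, no formula satisfies (6) with $\limsup_{\nu\downarrow0}\omega(\nu)/\nu<1$.*

The proof reduces (6) to a differential inequality. The last step is a standard cutoff argument, of the kind that connects admissibility with recurrence in statistics [3].

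*Proof. Step 1: $G$ is linear in the data.* Taking $\delta=Ba$ gives $\rho=0$, so $G(A,Ba)=K(A,B)a$. Hence $G(A,\cdot)$ is linear on the range of every $B\in\mathcal C$.

Call $y\in\mathbb R^k$ generic if its entries are nonzero and distinct. Since $d\ge2$, any vector $u$ and any generic $y$ lie in a common $d$-dimensional subspace, and any basis of this subspace forms a matrix in $\mathcal C$. Thus $G(A,\cdot)$ is homogeneous and $G(A,u+y)=G(A,u)+G(A,y)$. Given $u$ and $v$, choose $y$ so that $y$ and $v+y$ are generic. Then

$$G(A,u+v)+G(A,y)=G(A,u+v+y)=G(A,u)+G(A,v)+G(A,y).$$

Therefore $G(A,\delta)=W(A)\delta$ for a left inverse $W(A)$ of $A$.

*Step 2: regularity.* The matrix $\Pi_A=AW(A)$ is a projector onto the range of $A$, and $AE=-\Pi_A(I-\Pi_B)\delta$. Since $\rho\le\|\delta\|$,

$$\|\Pi_A(I-\Pi_B)\|\le\omega(\nu).\tag{7}$$

If $\nu=0$, this gives $\Pi_A=\Pi_A\Pi_B=\Pi_B$. So $\Pi_A=\Pi(P_A)$ for a function $\Pi$ defined on

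$$\mathcal U=\{P\in\mathrm{Gr}:Pw\ne0\text{ for all }w\in\mathcal W\},$$

where $\mathrm{Gr}$ is the Grassmann manifold of orthogonal projectors of rank $d$ on $\mathbb R^k$. The identity

$$\Pi_A-\Pi_B=\Pi_A(I-\Pi_B)-(I-\Pi_A)(P_B-P_A)\Pi_B$$

gives $\|\Pi_A-\Pi_B\|\le2\nu+\nu\|I-\Pi_A\|\|\Pi_B\|$ for small $\nu$. Fixing $A$ and taking $\nu\|I-\Pi_A\|\le1/2$ shows that $\Pi$ is locally bounded. The same inequality then shows that $\Pi$ is locally Lipschitz. By Rademacher's theorem, it is differentiable almost everywhere.

*Step 3: a differential inequality.* Put $P^\perp=I-P$. The tangent vectors to $\mathrm{Gr}$ at $P$ are the matrices $\dot P=h+h^T$ with $h=PhP^\perp$. We identify $\dot P$ with $h$ and use the metric $\langle h,h'\rangle=\operatorname{tr}(h^Th')$, with norm $|\cdot|$. This is the metric induced by $\frac12\operatorname{tr}(XY)$ on symmetric matrices.

The difference $T=\Pi-P$ satisfies $T=PTP^\perp$, so it is a vector field on $\mathcal U$. We must show that $T=0$.

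At a point of differentiability, let a dot denote differentiation in the direction $h$. Differentiating $T=PTP^\perp$ gives $P^\perp\dot TP=0$. The covariant derivative of $T$ is therefore

$$D_hT=P(\dot T+\dot T^T)P^\perp=P\dot TP^\perp.$$

Differentiating $\Pi=P\Pi$ gives $P^\perp\dot\Pi=h^T\Pi$. Consequently,

$$\Pi\dot\Pi P^\perp=P\dot\Pi P^\perp+TP^\perp\dot\Pi P^\perp=h+D_hT+Th^TT.$$

On the other hand, $\Pi_A(I-\Pi_B)=\Pi_A(\Pi_A-\Pi_B)$, so (7) implies $\|\Pi\dot\Pi\|\le\|\dot P\|=\|h\|$. Hence

$$\|h+D_hT+Th^TT\|\le\|h\|.\tag{8}$$

Choose orthonormal bases $(u_i)$ of the range of $P$ and $(v_j)$ of its kernel. The matrices $h_{ij}=u_iv_j^T$ form an orthonormal basis of the tangent space. Take $h=h_{ij}$ in (8), and multiply the matrix on its left side by $u_i^T$ and $v_j$. This gives

$$1+\langle D_{h_{ij}}T,h_{ij}\rangle+(u_i^TTv_j)^2\le1.$$

Summing over $i$ and $j$, we obtain

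$$\operatorname{div}T+|T|^2\le0\quad\text{almost everywhere on }\mathcal U.\tag{9}$$

*Step 4: integration.* Let $\chi$ be Lipschitz with compact support in $\mathcal U$. By (9) and the divergence theorem,

$$\int\chi^2|T|^2\le-\int\chi^2\operatorname{div}T=2\int\chi\langle\nabla\chi,T\rangle.$$

The Cauchy–Schwarz inequality gives $\int\chi^2|T|^2\le4\int|\nabla\chi|^2$.

The complement of $\mathcal U$ is the finite union of the compact submanifolds $\{P:Pw=0\}$, each of codimension $d\ge2$. Let $r$ be the distance to this union. Then $\{r\le s\}$ has volume $\mathcal O(s^2)$. Take

$$\chi_n=\min\{1,\max\{0,\,2+n^{-1}\log_2r\}\}.$$

Its gradient has size $\mathcal O(1/(nr))$ and is supported on the $n$ dyadic shells between $r=2^{-2n}$ and $r=2^{-n}$. Each shell contributes $\mathcal O(n^{-2})$ to $\int|\nabla\chi_n|^2$, so this integral tends to $0$. Since $\chi_n\to1$ on $\mathcal U$, Fatou's lemma and continuity give $T=0$.

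Thus $AW(A)=AA^\dagger$, and so $W(A)=A^\dagger$. The last assertion follows from the sharpness of (4). ∎

*Remark* 10. The hypothesis $d\ge2$ is necessary, since the forward difference has zero defect when $d=1$. It also matters that the formula is defined on all poised sets. Near any fixed $A_0$, the choice $W(A)=(A_0^TA)^{-1}A_0^T$ has zero defect.

## 5. Jacobian formulas.

Suppose now that both $f$ and $g$ have invertible Jacobians, as with two changes of variables or two time steps. A Jacobian formula need not treat the components separately, and this freedom can be enough to remove the defect.

Call $(d,k)$ *exceptional* if $d=2$, or if $k=d+1$ and $d\in\{3,4,7,8\}$.

**THEOREM 11** (exact chain rules). *Let $k>d\ge2$.*

(i) *If $(d,k)$ is exceptional, then there is an accurate Jacobian formula such that, for every $\lambda$, $\varepsilon^J_\lambda(t)=0$ for all sufficiently small $t$.*

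(ii) *Otherwise, there is $\lambda=\lambda(d,k)$ such that every accurate Jacobian formula satisfies $\liminf_{t\downarrow0}\varepsilon^J_\lambda(t)/t^2>0$.*

### 5.1. The exceptional cases.

For $n=4$ or $8$, identify $\mathbb R^n$ with the quaternions or the octonions, with imaginary units $\iota_1,\dots,\iota_{n-1}$. We use the classical frame

$$F(z)=[\,\iota_1z\ \cdots\ \iota_{n-1}z\,].$$

It is linear in $z$. For $\|z\|=1$, multiplication by $z$ is an isometry, so the columns of $F(z)$ form an orthonormal basis of $z^\perp$.

For $A\in\mathcal C$, put $u_A=P_Ae_k/\|P_Ae_k\|$, which is defined because $x_k\ne x_0$. Then $P_A-u_Au_A^T$ is an orthogonal projector of rank $d-1$ that annihilates $e_k$. Table 1 defines a unit vector $z_A$, up to sign, and an orthonormal basis $U_A$ of the range of $A$. In the last row, $F$ acts in $e_k^\perp\cong\mathbb R^d$.

TABLE 1. *Bases in the exceptional cases.*

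| Case | $z_Az_A^T$ | $U_A$ |
|---|---|---|
| $d=2$ | $P_A-u_Au_A^T$ | $[\,u_A\ \ z_A\,]$ |
| $d\in\{3,7\}$, $k=d+1$ | $I-P_A$ | $F(z_A)$ |
| $d\in\{4,8\}$, $k=d+1$ | $I-e_ke_k^T-P_A+u_Au_A^T$ | $[\,u_A\ \ F(z_A)\,]$ |

If $B\in\mathcal C$ and $z_A^Tz_B\ne0$, choose the signs so that $z_A^Tz_B>0$, and define

$$K(A,B)=A^\dagger U_AU_B^TB.\tag{10}$$

Reversing both signs leaves (10) unchanged. In all other cases, set $K(A,B)=A^\dagger B$.

*Proof of Theorem* 11(i). Let $B=AM$. If $M$ is invertible, then $U_B=U_A$ and $K(A,B)=M$. If $M$ is singular, then $K(A,B)=A^\dagger B=M$. So $K$ is a Jacobian formula.

Next, let $(g,\mathcal X)$ be $\lambda$-admissible with $\Delta$ small. Put $\tau=L_{\nabla g}\Delta$ and use the notation of (5). All constants and smallness thresholds below depend only on $k$ and $\lambda$.

The matrix $\widehat A=A/\Delta$ lies in a fixed compact set of matrices of rank $d$, and $\widehat A'=(A+H)/\Delta$ differs from it by $\mathcal O(\tau)$. Hence $B$ has rank $d$ and

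$$\widehat A'^\dagger-\widehat A^\dagger=\mathcal O(\tau),\qquad P_B-P_A=\mathcal O(\tau).$$

On the ball of radius $\Delta$ about $x_0$ we have $\|\mathbf Jg(x_0)^{-1}\mathbf Jg(x)-I\|\le\lambda^2\Delta<1$. So $g$ is injective there, and $B\in\mathcal C$.

Since $P_Ae_k=(A^\dagger)^Ta_k$, the vectors $u_A$ and $u_B$ are the normalizations of

$$v=(\widehat A^\dagger)^T\frac{a_k}{\|a_k\|},\qquad v'=(\widehat A'^\dagger)^T\frac{a_k+h_k}{\|a_k\|}.$$

We have $\|v\|\ge1/\|\widehat A\|\ge k^{-1/2}$. By (5), $\|h_k\|/\|a_k\|=\mathcal O(\tau)$, however close $x_k$ is to $x_0$. Thus $v'-v$ and $u_B-u_A$ are $\mathcal O(\tau)$.

Table 1 now gives $z_Bz_B^T-z_Az_A^T=\mathcal O(\tau)$. So (10) applies, and with its choice of signs both $z_B-z_A$ and $U_B-U_A$ are $\mathcal O(\tau)$. Since $U_BU_B^TB=B$ and $\|A^\dagger\|\|B\|=\mathcal O(1)$,

$$K(A,B)-A^\dagger B=A^\dagger(U_A-U_B)U_B^TB=\mathcal O(\tau).$$

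Accuracy follows from Proposition 4.

Finally, let $(f,g(\mathcal X))$ also be $\lambda$-admissible, and put $B'=\delta_f(g(\mathcal X))$. The same estimates apply to $B$ and $B'$. For small $\Delta$, we may therefore choose $z_A,z_B,z_{B'}$ with all pairwise inner products positive. Since $U_B^TBB^\dagger U_B=I$,

$$K(A,B)K(B,B')=A^\dagger U_AU_{B'}^TB'=K(A,B').\qquad∎$$

*Example* 12. Let $\mathcal X=\langle0,te_1,-te_1,te_2\rangle$ with $t$ small, let $g(y)=(y_1+y_1^2,\,y_2)$, and let $f$ invert $g$ near $0$. The generalized simplex Jacobians of $g$ and $f$ are $I$ and $\operatorname{diag}((1+t^2)^{-1},1)$, whose product is not $I$. Formula (10) gives $\operatorname{diag}((1+t^2)^{1/2},1)$ and $\operatorname{diag}((1+t^2)^{-1/2},1)$, whose product is $I$.

### 5.2. The remaining cases.

We first show that a defect of order smaller than $t^2$ produces a continuous frame. The underlying principle, that small errors around small cells constrain topology, is familiar from lattice gauge theory [12] and almost flat bundles [6].

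**LEMMA 13.** *Let $Z$ be a closed disc or a sphere of dimension at least $2$, and let $\Phi:Z\to\mathcal C\cap\mathcal V$ be continuous. There is $\lambda$, depending only on $\Phi$, with the following property. If some accurate $K$ satisfies $\liminf_{t\downarrow0}\varepsilon^J_\lambda(t)/t^2=0$, then there is a continuous map $M:Z\to\mathrm{GL}(d)$ such that*

$$M(\gamma_1(s))\,R(s)\,M(\gamma_2(s))^{-1}\ \text{ is independent of }s\tag{11}$$

*for all paths $\gamma_1,\gamma_2$ in $Z$ and $R$ in $\mathrm O(d)$ that satisfy $\Phi(\gamma_2(s))=\Phi(\gamma_1(s))R(s)$.*

*Proof.* Let $\mathcal D_0=\{\Phi(z)Q:z\in Z,\ Q\in\mathrm O(d)\}$. Choose $\sigma\in(0,1)$ so that the closed $\sigma$-neighbourhood $\mathcal D$ of $\mathcal D_0$ lies in $\mathcal C$. Take $\lambda$ and $C$ from Lemma 7. Since $\varepsilon^J_\lambda$ is nondecreasing, the hypothesis gives a sequence of integers $N\to\infty$ along which

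$$\eta_N:=N^2\varepsilon^J_\lambda(\lambda/N)\to0.$$

Put $t=1/N$. Call $A,B\in\mathcal D_0$ *close* if $\|A-B\|\le\sigma$. For such a pair, define

$$\Theta_N(A,B)=K_t(A_0,A_1)\cdots K_t(A_{N-1},A_N),\qquad A_j=A+\tfrac jN(B-A).$$

Lemma 7(i) gives

$$\|\Theta_N(A,B)-I\|\le e^{C\|A-B\|}-1.\tag{12}$$

By Tychonoff's theorem, the sequence $(\Theta_N)$ has a cluster point $\Theta$ in the topology of pointwise convergence. It also satisfies (12). We establish two identities for $\Theta$.

First, let $A,B,B'$ be pairwise close. Subdivide their triangle, which lies in $\mathcal D$, into $N^2$ small triangles with vertices

$$A+\tfrac iN(B-A)+\tfrac jN(B'-B),\qquad0\le j\le i\le N.$$

Direct each edge so that neither $i$ nor $j$ decreases. The path from $A$ through $B$ to $B'$ can be changed into the straight path by crossing the small triangles one at a time. Each intermediate path is directed and has at most $2N$ edges, and $\|K_t\|\le1+C/N$ on each edge. By Lemma 7(iii), each crossing changes the product along the path by at most $e^{2C}\eta_N/N^2$. The total change is at most $e^{2C}\eta_N$, so

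$$\Theta(A,B)\Theta(B,B')=\Theta(A,B').\tag{13}$$

Second, let $Q\in\mathrm O(d)$. Apply Lemma 7(iii) to the triples $(A_jQ,A_j,A_{j+1}Q)$ and $(A_j,A_{j+1},A_{j+1}Q)$. Exactness on linear maps gives

$$\|K_t(A_jQ,A_{j+1}Q)-Q^TK_t(A_j,A_{j+1})Q\|\le2\eta_N/N^2.$$

Multiplying the $N$ factors and passing to the cluster point yields $\Theta(AQ,BQ)=Q^T\Theta(A,B)Q$.

If $Q'\in\mathrm O(d)$ and $\|Q-Q'\|\le\sigma$, then $BQ$ and $BQ'$ are close. The nodes between them have the form $BM_j$ with $M_j$ invertible. The corresponding factors are $M_j^{-1}M_{j+1}$, so $\Theta(BQ,BQ')=Q^TQ'$. Combining these facts with (13), we get

$$\Theta(AQ,BQ')=Q^T\Theta(A,B)Q'\quad\text{if }\|A-B\|,\|Q-Q'\|\le\sigma/2.\tag{14}$$

Now fix $z_0\in Z$. By (12) and (13), the function $M(z)=\Theta(\Phi(z_0),\Phi(z))$ is continuous and invertible near $z_0$. It satisfies

$$M(z)^{-1}M(z')=\Theta(\Phi(z),\Phi(z'))\quad\text{for }z'\text{ near }z.\tag{15}$$

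Two solutions of (15) on a connected open set differ by a constant left factor. Since $Z$ is simply connected, continuation along paths gives a solution on all of $Z$. For $s'$ near $s$, (14) and (15) give

$$M(\gamma_2(s))^{-1}M(\gamma_2(s'))=R(s)^TM(\gamma_1(s))^{-1}M(\gamma_1(s'))R(s').$$

So the matrix in (11) is locally constant, and hence constant. ∎

We also need a theorem of Adams.

**PROPOSITION 14** ([1, section 7]). *Let $\xi$ be the tautological line bundle over $\mathbb{RP}^m$. Let $\phi(m)$ count the integers $j$ with $1\le j\le m$ and $j\equiv0,1,2,4\pmod 8$. Then $\xi-1$ has order $2^{\phi(m)}$ in $\widetilde{KO}(\mathbb{RP}^m)$. In particular, if the sum of $n$ copies of $\xi$ and a trivial bundle is trivial, then $2^{\phi(m)}$ divides $n$.*

*Proof of Theorem* 11(ii). Since $(d,k)$ is not exceptional, $d\ge3$. In each case below we choose $\Phi$ depending only on $(d,k)$. By Lemma 13, it suffices to show that no continuous $M$ satisfies (11).

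*Case 1: $k\ge d+2$.* We use two standard facts [10]. The Stiefel manifold $\mathcal V$ is simply connected when $k\geq d+2$. The loop $R(s)$ of rotations by $s\in[0,2\pi]$ in a fixed plane is not contractible in $\mathrm{GL}(d)$.

Fix $A_0\in\mathcal V$. The loop $A_0R(s)$ extends to a smooth map $\Phi$ from the two-dimensional disc to $\mathcal V$. Since $2<d$, Lemma 6 lets us assume that $\Phi$ takes values in $\mathcal C$, after replacing $A_0$ by $\Omega A_0$.

Let $\gamma_2$ be the boundary loop and $\gamma_1\equiv\gamma_2(0)$. By (11), $R(s)=M(\gamma_2(0))^{-1}M(\gamma_2(s))$. The right side extends continuously over the disc, which is a contradiction.

*Case 2: $k=d+1$.* For $z$ in the unit sphere $S^{d-1}\subset\mathbb R^d$, put

$$\Phi(z)=\Omega\begin{bmatrix}I-zz^T\\ z^T\end{bmatrix}\in\mathcal V,\qquad R(z)=I-2zz^T,$$

with $\Omega$ given by Lemma 6. Then $\Phi(-z)=\Phi(z)R(z)$. By (11) with $\gamma_2=-\gamma_1$, the matrix

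$$\Sigma=M(z)R(z)M(-z)^{-1}$$

does not depend on $z$. Replacing $z$ by $-z$ shows that $\Sigma=\Sigma^{-1}$. Multiplying $M$ on the left by a constant matrix conjugates $\Sigma$, so we may assume that $\Sigma$ is diagonal with entries $\pm1$.

The matrix $V(z)=\Phi(z)M(z)^{-1}$ satisfies $V(-z)=V(z)\Sigma$. So each of its columns is an even or an odd function of $z$. Adjoin the odd vector $\Omega(z^T,0)^T$, which is orthogonal to all of them. We obtain a continuously varying basis of $\mathbb R^{d+1}$ with $n$ odd members and $d+1-n$ even members, where $1\le n\le d+1$.

Over $\mathbb{RP}^{d-1}$, each odd member spans a copy of $\xi$ and each even member spans a trivial line bundle. Their sum is trivial. Proposition 14 gives

$$2^{\phi(d-1)}\le d+1.\tag{16}$$

For $d=5,6$, the left side equals $8$. For $d=9$ it equals $16$, and for $10\le d\le16$ it is at least $32$. For $8j<d\le8j+8$ with $j\ge2$, it is at least $16^j>8j+9$. So (16) fails for every $d\ge3$ outside $\{3,4,7,8\}$, which is again a contradiction. ∎

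## 6. Conclusions and open directions.

The term $E$ in the simplex chain rule cannot be removed by replacing least squares with another accurate gradient formula. Table 2 collects the best possible orders. In addition, the generalized simplex gradient is the only gradient formula that satisfies the sharp bound (4).

TABLE 2. *Smallest worst-case defect among accurate formulas, for $k>d\ge2$, large fixed $\lambda$, and small $\Delta$.*

| Outer function | Pair $(d,k)$ | Defect | Attained by |
|---|---|---|---|
| Real-valued | any | order $\Delta^2$ | generalized simplex gradient |
| Invertible Jacobian | not exceptional | order $\Delta^2$ | generalized simplex Jacobian |
| Invertible Jacobian | exceptional | $0$ | formula (10) |

The lower bounds are worst-case statements, and the test functions may depend on the radius. They concern formulas that see only the current points and values. They do not restrict methods that pass additional information from one stage to the next. The proof of Theorem 11(ii) for $k=d+1$ also uses maps that reverse orientation.

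Several questions remain. We have treated inner functions with values in $\mathbb R^d$, and we do not know the optimal order when the intermediate dimension $p$ satisfies $d<p<k$. We also do not know the best constant in Theorem 11(ii). Finally, for $d\in\{2,4,8\}$, formula (10) relies on the direction of $x_k-x_0$. Its behaviour under noise should be studied before it is used within a DFO algorithm.
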